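# A Short Proof of the Greedy Guarantee for Assortment Optimization with Covering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of choosing a revenue-maximizing assortment under the multinomial logit model when each of $K$ overlapping categories must be represented by a prescribed number of products. The main theorem of El Housni, Feng and Topaloglu (2024) states that a greedy cover, followed by an optimal expansion, earns at least a $1/(\log K+2)$ fraction of the optimal revenue. Their proof combines a knapsack argument with the greedy bound for weighted set multicover, which it quotes. We prove the theorem from first principles. One sorted list of numbers gives the multicover bound in a few lines, and one chain of inequalities converts it into the revenue guarantee. We also give a short, self-contained proof of their linear programming formulation of the randomized problem.

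**Key words:** Assortment optimization, Multinomial logit model, Covering constraints, Greedy algorithm, Set multicover

## 1. Introduction

A seller choosing which products to offer is often obliged to carry several products from each of a number of categories, such as brands or price ranges. Under the multinomial logit (MNL) model these obligations are costly, because a product included only to meet a quota draws demand away from more profitable ones. When the categories overlap, choosing such products well is a set covering problem.

El Housni et al. (2024) introduced this problem and gave a $1/(\log K+2)$-approximation algorithm, where $K$ is the number of categories. They also showed that a ratio of $(1+\epsilon)/\log K$ is NP-hard to achieve. The delicate feature of their guarantee is that it does not depend on the quotas $\ell_1,\dots,\ell_K$. The familiar averaging analysis of greedy set cover only gives a factor of order $\log(\ell_1+\dots+\ell_K)$. Obtaining $\log K$ requires the greedy theorem for weighted set multicover, whose standard proof uses linear programming duality. In this note, we show that sorting in place of averaging is enough.

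### 1.1. Main Contributions

**Deterministic Problem.** In Section 2, we prove Theorem 2 of El Housni et al. (2024) for the same algorithm, with the same ratio and arbitrary quotas, without invoking any outside result. Both parts of the existing proof become simpler.

*Covering step:* The original proof quotes the multicover bound. The standard proof of that bound sets up a linear relaxation and its dual, and builds two families of dual variables from the greedy prices. It then checks dual feasibility product by product. This check uses the monotonicity of the prices, the order in which categories become satisfied, and separate cases for selected and unselected products. Our proof needs none of these steps. We sort a list of numbers that depends only on the optimal assortment, and pay for each greedy iteration with its own block of the list.

*Revenue step:* The original proof passes through an optimal weighted cover and an optimal solution of an auxiliary knapsack problem. We drop both and evaluate the union of the greedy set with the optimal assortment.

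**Randomized Problem.** In Section 3, which is independent of Section 2, we reprove Theorem 5 of the same paper, the compact linear program for randomized assortments. The original proof imports a theorem of Lu et al. (2023) to obtain an optimal distribution with nested support. We use identities that hold for every distribution, so nestedness becomes a consequence.

We do not revisit the hardness results or the multi-segment extensions.

### 1.2. Related Literature

This note draws on two lines of research.

**Greedy Algorithms for Covering:** The harmonic bound for greedy set cover is due to Johnson (1974) and Lovász (1975) for unit weights, and to Chvátal (1979) for general weights. The version needed here also has general quotas and allows each product to be used only once. It is due to Dobson (1982), and is a special case of the submodular cover theorem of Wolsey (1982). The dual fitting proof described above is that of Rajagopalan and Vazirani (1998); see Vazirani (2001, Section 13.2).

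The statement of our Lemma 2 is therefore known, and its proof borrows two classical ingredients. Inequality (1) is the usual starting point of the averaging analysis (see Williamson and Shmoys 2011, Section 1.6), and the quotients $v_j/h$ occur, one set at a time, in Chvátal's analysis. What we add is to pool these quotients into one sorted list, as in the D'Hondt apportionment rule, and to index the list by the unmet demand. We are not aware of an earlier proof in this form.

**Constrained Assortment Optimization under the MNL Model:** Talluri and van Ryzin (2004) showed that revenue-ordered assortments solve the unconstrained problem. Barré et al. (2023) and Lu et al. (2023) study exposure requirements for individual products, and the former introduced optimal expansions. The algorithm in Section 2, and the idea of controlling revenue through the total weight of the cover, belong to El Housni et al. (2024). Their linear program is closely related to one of Cao et al. (2023), who use a similar expression for offer probabilities. The recovery of a distribution from purchase probabilities follows Topaloglu (2013).

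## 2. Deterministic Assortment Optimization

Each product $i\in\mathcal N=\{1,\dots,n\}$ has a revenue $r_i\ge0$ and a preference weight $v_i>0$. For an assortment $S\subseteq\mathcal N$, its total weight and expected revenue are

$$
V(S)=\sum_{i\in S}v_i,\qquad R(S)=\frac{\sum_{i\in S}r_iv_i}{1+V(S)}.
$$

We are given categories $C_1,\dots,C_K\subseteq\mathcal N$ with integer quotas $0\le\ell_k\le|C_k|$. The problem is

$$
\max_{S\subseteq\mathcal N}\ R(S)\quad\text{s.t.}\quad |S\cap C_k|\ge\ell_k,\ \ k=1,\dots,K. \tag{DAOC}
$$

We fix an optimal solution $S^*$. Logarithms are natural, and $H_K=\sum_{h=1}^K1/h\le\log K+1$.

### 2.1. Approximation Algorithm for DAOC

Call category $C_k$ *unsatisfied* by $S$ if $|S\cap C_k|<\ell_k$.

> **Algorithm 1** (El Housni et al. 2024)
>
> 1. Start with $S=\varnothing$. While some category is unsatisfied by $S$:
>    - For each $j\notin S$, let $c_j$ be the number of unsatisfied categories containing $j$.
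>    - Among the products $i\notin S$ with $c_i>0$, add to $S$ one that minimizes $v_i/c_i$.
> 2. Let $\hat S$ be the resulting set. Return a set $\bar S$ that maximizes $R$ over all supersets of $\hat S$.

Ties are broken arbitrarily. An unsatisfied category always contains a product outside $S$, so the loop ends after at most $n$ iterations, and both $\hat S$ and $\bar S$ are feasible.

**Theorem 1** (El Housni et al. 2024, Theorem 2). *The output of Algorithm 1 satisfies*

$$
R(\bar S)\ \ge\ \frac{R(S^*)}{H_K+1}\ \ge\ \frac{R(S^*)}{\log K+2}.
$$

The proof rests on the following bound on the weight of the greedy set.

**Lemma 2.** $V(\hat S)\le H_K\,V(S^*)$.

*Proof.* Sort the numbers

$$
v_j/h,\qquad j\in S^*,\quad h\in\{1,\dots,K\},
$$

keeping repetitions, into a list $a_1\ge a_2\ge\cdots$. The sum of the list is $H_KV(S^*)$.

Consider an iteration that adds product $i$ to the current set $S$, and let $D=\sum_k\max\{\ell_k-|S\cap C_k|,0\}$ be the unmet demand at its start. Since $S^*$ is feasible, each unsatisfied category $C_k$ contains at least $\ell_k-|S\cap C_k|$ products of $S^*\setminus S$. Summing over the unsatisfied categories gives

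$$
D\le\sum_{j\in S^*\setminus S}c_j. \tag{1}
$$

By the greedy rule, $v_j/h\ge v_i/c_i$ whenever $j\in S^*\setminus S$ and $1\le h\le c_j$. Each such pair $(j,h)$ gives an entry of the list because $c_j\le K$, and by (1) there are at least $D$ such pairs. Hence $a_D\ge v_i/c_i$.

The iteration lowers the unmet demand from $D$ to $D-c_i\ge0$, and

$$
v_i\ \le\ c_i\,a_D\ \le\ a_{D-c_i+1}+\dots+a_D.
$$

The next iteration starts from $D-c_i$, so different iterations use disjoint blocks of the list. Thus $V(\hat S)$ is at most the sum of the list. $\square$

*Proof of Theorem 1.* The set $\hat S\cup S^*$ is a candidate in the second step of the algorithm. Since revenues are nonnegative, Lemma 2 gives

$$
R(\bar S)\ \ge\ R(\hat S\cup S^*)\ \ge\ \frac{\sum_{i\in S^*}r_iv_i}{1+(H_K+1)V(S^*)}\ \ge\ \frac{R(S^*)}{H_K+1}.\qquad\square
$$

### 2.2. Running Time and Tightness

The proof of the guarantee is complete, and it does not depend on the two remarks below.

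**Remark 3 (Computing the Expansion).** The second step takes polynomial time, as shown by Barré et al. (2023, Lemma 3.3). For completeness, let $z=R(\bar S)$. The inequality $R(S)\ge z$ is equivalent to $\sum_{i\in S}v_i(r_i-z)\ge z$. Among supersets of $\hat S$, the left side is largest at $\hat S\cup\{i:r_i>z\}$. Since $\bar S$ satisfies the inequality, so does this set, which is therefore an optimal expansion. It suffices to try the union of $\hat S$ with the $p$ highest-revenue products for $p=0,\dots,n$.

**Remark 4 (The Exact Ratio).** The proof uses $K$ only as an upper bound on $c_j$. If every product lies in at most $d$ categories, the same proof gives the ratio $1/(H_d+1)$.

The standard bad example for greedy set cover shows that the analysis loses nothing. Take $n=K+1$ and $M>0$. For $k\le K$, set $C_k=\{k,n\}$, $\ell_k=1$, $v_k=M/k$ and $r_k=0$. Set $v_n=M+1$ and $r_n=1$. The greedy step selects $K,K-1,\dots,1$, and the expansion adds $n$, whereas $S^*=\{n\}$. Therefore

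$$
\frac{R(\bar S)}{R(S^*)}=\frac{M+2}{M+2+MH_K}\ \longrightarrow\ \frac1{H_K+1}\qquad\text{as }M\to\infty.
$$

## 3. Randomized Assortment Optimization

The seller now chooses a probability distribution $q$ over assortments, and the quotas need only hold on average:

$$
\max_q\ \sum_Sq(S)R(S)\quad\text{s.t.}\quad\sum_{i\in C_k}\sum_{S\ni i}q(S)\ge\ell_k,\ \ k=1,\dots,K. \tag{RAOC}
$$

El Housni et al. (2024) propose the following linear program, in which we make the nonnegativity of $\mathbf x$ explicit:

$$
\begin{aligned}
\max_{\mathbf x,\mathbf y}\quad&\sum_{i\in\mathcal N}r_iv_ix_i\\
\text{s.t.}\quad&x_0+\sum_{i\in\mathcal N}v_ix_i=1,\\
&0\le x_i\le x_0,\quad y_{ij}\le x_i,\quad y_{ij}\le x_j,&&i,j\in\mathcal N,\\
&\sum_{i\in C_k}\Big(x_i+\sum_{j\in\mathcal N}v_jy_{ij}\Big)\ge\ell_k,&&k=1,\dots,K.
\end{aligned}\tag{LP}
$$

Given an optimal solution $(\mathbf x^*,\mathbf y^*)$, relabel the products so that $x_1^*\ge\dots\ge x_n^*$, and put $x_{n+1}^*=0$. With $S_0=\varnothing$ and $S_p=\{1,\dots,p\}$, define

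$$
q^*(S_p)=(1+V(S_p))(x_p^*-x_{p+1}^*),\qquad p=0,\dots,n,
$$

and let $q^*$ vanish on all other assortments.

**Theorem 5** (El Housni et al. 2024, Theorem 5). *Problems (RAOC) and (LP) have the same optimal value, and $q^*$ is optimal for (RAOC).*

*Proof.* For any nonnegative function $q$ on assortments, set $w(S)=q(S)/(1+V(S))$ and

$$
x_0=\sum_Sw(S),\qquad x_i=\sum_{S\ni i}w(S),\qquad y_{ij}=\sum_{S\supseteq\{i,j\}}w(S). \tag{2}
$$

Substituting $q(S)=w(S)(1+\sum_{j\in S}v_j)$ and exchanging sums yields

$$
\sum_Sq(S)=x_0+\sum_{j\in\mathcal N}v_jx_j,\qquad
\sum_{S\ni i}q(S)=x_i+\sum_{j\in\mathcal N}v_jy_{ij},\qquad
\sum_Sq(S)R(S)=\sum_{i\in\mathcal N}r_iv_ix_i. \tag{3}
$$

**Step 1. (RAOC) $\le$ (LP).** Let $q$ be feasible for (RAOC). The numbers in (2) satisfy $0\le x_i\le x_0$ and $y_{ij}\le\min\{x_i,x_j\}$, since $w\ge0$. By (3), they satisfy the remaining constraints of (LP) and have the same objective value as $q$.

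**Step 2. (RAOC) $\ge$ (LP).** Take $q=q^*$, so that $w(S_p)=x_p^*-x_{p+1}^*\ge0$. The sums in (2) telescope to $\mathbf x=\mathbf x^*$ and $y_{ij}=\min\{x_i^*,x_j^*\}\ge y_{ij}^*$. The three identities in (3) now show, in order, that $q^*$ has total mass one, that it meets the quotas, and that its expected revenue is the optimal value of (LP). $\square$

## 4. Conclusion

We have given self-contained proofs of the approximation guarantee for (DAOC) and of the linear programming formulation of (RAOC). In the first, the MNL model enters only in the last chain of inequalities, which bounds the revenue lost when a set of small total weight is added to the optimal assortment. It would be interesting to identify other choice models with such a bound, since Lemma 2 applies to any positive weights.
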